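# The stochastic order generated by nested measures of risk: two stages and continuous observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one bounded cost is preferred to another by all compositions of law-invariant coherent risk mappings, each of which may depend on the observed history. For one observation stage, the answer is the increasing convex order. For two stages, we give an explicit criterion. The main result concerns time grids of vanishing mesh in a filtration whose martingales are continuous. There, a cost is preferred to a benchmark if and only if it lies almost surely below a randomized stopping of the benchmark's conditional expectations. Compositions of Average Values at Risk suffice to test this. We apply the result to convex extended two-stage problems on such filtrations, with compact decision sets and bounded Lipschitz costs. Every solution of the order-constrained problem is, for each $\varepsilon>0$, $\varepsilon$-optimal for a single nested Average Value at Risk. This can fail when risk is composed over two observation stages only.

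*2020 Mathematics Subject Classification:* 90C15, 60E15, 60G40, 91G70.

*Key words:* stochastic dominance, nested measures of risk, Average Value at Risk, randomized stopping, stochastic programming.

## 1. Introduction

In the extended two-stage problem of Dentcheva [3], a decision $x\in\mathcal X_1$ is followed by an observation $\xi_1$, a recourse decision $y\in\mathcal X_2(x,\xi_1)$, and a last observation $\xi_2$. A policy $z=(x,y)$ has the total cost
$$G(z)=f_1(x)+f_2(y,\xi_1)+f_3(B(\xi_2)y,\xi_2).$$
Written in terms of $G$, two of the risk-averse models compared in [3] are
$$\min_z\ \mathbb E[G(z)]\quad\text{s.t.}\quad G(z)\preceq V,\tag{1}$$
$$\min_z\ \varrho_1\big[\varrho_2[G(z)]\big].\tag{2}$$
In (1), $V$ is a benchmark cost, and the relation used in [3] imposes the increasing convex order conditionally on $\xi_1$. In (2), $\varrho_1$ and $\varrho_2$ are coherent measures of risk, and the choice of $\varrho_2$ may depend on $\xi_1$.

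With a single observation, the two models fit together, because the increasing convex order is the common verdict of all law-invariant coherent measures. With two observations, Lagrangian relaxation of (1) gives a problem that resembles (2) but is not equivalent to it [3, end of Section 5]. This suggests starting from the other side. *Which stochastic order is generated by model (2), and does that order restore the equivalence?*

We study this question for bounded costs. For two observation stages, we find the order explicitly (Theorem 3.1). It is weaker than the conditional order, and it does not restore the equivalence (Example 6.3).

We then let information arrive continuously and compose risk along arbitrarily fine time grids. Suppose that all martingales of the filtration $(\mathcal F_t)_{t\le T}$ are continuous, as in the Brownian case. Our main result, Theorem 5.4, says that all nested measures prefer $Z$ to $V$ if and only if
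$$Z\le\int_{[0,T]}\mathbb E[V\,|\,\mathcal F_t]\,dA_t\quad\text{a.s.}\tag{3}$$
for some adapted nondecreasing process $A$ of total mass one. Thus, apart from lowering the cost outright, the only improvement accepted by all these decision makers is to hand over the benchmark, in portions and irreversibly, at its current expected value. For this order, under convexity, compactness, and Lipschitz assumptions, every solution of (1) minimizes some nested Average Value at Risk up to an arbitrarily small error (Corollary 6.2).

Section 2 fixes the notions and reviews earlier work. Section 3 treats two observation stages. Section 4 constructs nested measures that imitate an optimal stopping problem. Section 5 proves (3), and Section 6 returns to problems (1) and (2).

## 2. Stochastic orders and nested measures of risk

All costs are bounded, small values are preferred, and $\|\cdot\|$ is the norm of $\mathcal L_\infty$. For a $\sigma$-algebra $\mathcal G$, we write $X\preceq_{ic}Y\,|\,\mathcal G$ if
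$$\mathbb E[(X-\eta)_+|\mathcal G]\le\mathbb E[(Y-\eta)_+|\mathcal G]\quad\text{a.s. for all }\eta\in\mathbb R.$$
We omit $\mathcal G$ when it is trivial. For a $\mathcal G$-measurable level $p\in(0,1]$, the Average Value at Risk
$$\operatorname{AVaR}_p[X|\mathcal G]=\min_{\eta\in\mathbb R}\Big\{\eta+\tfrac1p\,\mathbb E[(X-\eta)_+|\mathcal G]\Big\}\tag{4}$$
is computed pointwise from a regular conditional distribution. The relation $X\preceq_{ic}Y\,|\,\mathcal G$ holds if and only if $\operatorname{AVaR}_p[X|\mathcal G]\le\operatorname{AVaR}_p[Y|\mathcal G]$ for all $p$; see [13] and [3, Section 2]. Since $(X-\eta)_+\ge\mathbf 1_B(X-\eta)$, we also have
$$\operatorname{AVaR}_p[X|\mathcal G]\ge\tfrac1p\,\mathbb E[\mathbf 1_BX|\mathcal G]\quad\text{whenever }P(B|\mathcal G)=p.\tag{5}$$

**Definition 2.1.** Let $\mathcal G\subset\mathcal H$. A mapping $\varrho:\mathcal L_\infty(\mathcal H)\to\mathcal L_\infty(\mathcal G)$ is *admissible* if

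- **(R1)** $\varrho[aX+b]=a\varrho[X]+b$ for $a,b\in\mathcal L_\infty(\mathcal G)$ with $a\ge0$;
- **(R2)** $\varrho[X+Y]\le\varrho[X]+\varrho[Y]$;
- **(R3)** $X\preceq_{ic}Y\,|\,\mathcal G$ implies $\varrho[X]\le\varrho[Y]$.

An admissible mapping is monotone, and $\varrho[X]\ge\mathbb E[X|\mathcal G]$ by Jensen's inequality. Condition (R3) is the form of law invariance used in this paper. For trivial $\mathcal G$ and atomless $\mathcal H$, the admissible mappings are exactly the law-invariant coherent measures of risk [10, 17]. Mixtures of the mappings (4) with $\mathcal G$-measurable weights, which correspond to history-dependent distortions, are admissible.

**Definition 2.2.** Let $\mathbb G=(\mathcal G_0,\dots,\mathcal G_n)$ be a filtration with $\mathcal G_0$ trivial. The class $\mathfrak R(\mathbb G)$ of *nested measures* consists of all compositions $\rho=\varrho_1\circ\dots\circ\varrho_n$ of admissible mappings $\varrho_j:\mathcal L_\infty(\mathcal G_j)\to\mathcal L_\infty(\mathcal G_{j-1})$. The subclass $\mathfrak A(\mathbb G)$ of *nested Average Values at Risk* consists of those in which every $\varrho_j$ has the form (4). We write $Z\preceq_{\mathbb G}V$ if $\rho[Z]\le\rho[V]$ for all $\rho\in\mathfrak R(\mathbb G)$.

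For $n=1$, this is the increasing convex order. The corresponding duality between dominance constraints and measures of risk is due to Dentcheva and Ruszczyński [4]. Orders for sequences were proposed in [5, 6], where the order is chosen first and the implied utilities are derived from it.

Nested measures are developed in [16], and history-dependent law-invariant steps are derived from axioms in [7]. Beiglböck, Pesenti, and Sylvestre [2] characterize the smaller class in which each step uses one measure for all histories. Our results concern the larger class, as in model (2). Random levels in (4) appear in the decomposition of Pflug and Pichler [14].

Limits of individual nested measures on fine grids are studied in [12, 19]. Ly and Privault [11] define orders by fixing nonlinear expectations and varying a test function, whereas we vary the measure of risk. Shapiro and Li [18] construct conditional risk measures under which a given undominated policy is time consistent; their measures are not law invariant. We are not aware of an earlier description of $\preceq_{\mathbb G}$ for $n\ge2$, or of its limit.

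We use the following minimax theorem [8]. *If $C$ is a compact convex set, $C'$ is a convex set, and $f:C\times C'\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_C\sup_{C'}f=\sup_{C'}\min_Cf$.*

## 3. Two observation stages

Let $n=2$. For costs $Z$ and $V$, put $a(p)=\operatorname{AVaR}_p[Z|\mathcal G_1]$ and $b(p)=\operatorname{AVaR}_p[V|\mathcal G_1]$. For $\eta\in\mathbb R$, define the bounded $\mathcal G_1$-measurable variable
$$d_\eta=\max\Big\{-(b(1)-\eta)_+,\ \min_{\lambda\in[0,1]}\ \sup_{p\in(0,1]}\big[a(p)-\lambda b(p)-(1-\lambda)\eta\big]\Big\}.$$

**Theorem 3.1.** *For $Z,V\in\mathcal L_\infty(\mathcal G_2)$, the following are equivalent.*

(i) $Z\preceq_{\mathbb G}V$.

(ii) *$\varrho_1[\varrho_2[Z]]\le\varrho_1[\varrho_2[V]]$ whenever $\varrho_1$ is an Average Value at Risk and $\varrho_2$ is a mixture of two, with $\mathcal G_1$-measurable levels and weights.*

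(iii) *$\mathbb E[d_\eta]\le0$ for all $\eta\in\mathbb R$.*

(iv) *For every $\eta\in\mathbb R$, there exist $\lambda,d\in\mathcal L_\infty(\mathcal G_1)$ with $0\le\lambda\le1$ such that*
$$Z\preceq_{ic}\lambda V+(1-\lambda)\eta+d\ \big|\ \mathcal G_1,\qquad d\ge-\big(\mathbb E[V|\mathcal G_1]-\eta\big)_+,\qquad\mathbb E[d]\le0.$$

*Proof.* Clearly, (i) implies (ii). Assume (ii), fix $\eta$, and put
$$\Psi(a,b)=(a-\eta)_+-(b-\eta)_+=\max\Big\{-(b-\eta)_+,\ \min_{\lambda\in[0,1]}[a-\lambda b-(1-\lambda)\eta]\Big\}.$$
For fixed $\omega$, let $H$ be the convex hull of the continuous curve $p\mapsto(a(p),b(p))$. The least value of $b$ on $H$ is $b(1)$, so the minimax theorem gives $\sup_H\Psi=d_\eta$.

By the Fenchel–Bunt theorem, every point in the convex hull of a connected planar set is a convex combination of two points of that set. Hence, the supremum is approached by mixtures of two rational levels with rational weights. Enumerate these mixtures, and at each $\omega$ choose the first one for which $\Psi>d_\eta-\varepsilon$. This defines a mapping $\varrho_2$ as in (ii). Varying $\varrho_1$ shows that $\varrho_2[Z]\preceq_{ic}\varrho_2[V]$. Therefore
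$$0\ge\mathbb E\,\Psi(\varrho_2[Z],\varrho_2[V])\ge\mathbb E[d_\eta]-\varepsilon,$$
and (iii) follows.

Assume (iii). Take $d=d_\eta$, and let $\lambda$ be the smallest minimizer in its definition. It is measurable, since the minimized function is continuous in $\lambda$. Then $a(p)\le\lambda b(p)+(1-\lambda)\eta+d$ for all $p$, which gives (iv).

Finally, assume (iv) and let $\varrho_2$ be admissible. By (R1) and (R3),
$$\varrho_2[Z]-\eta\le\lambda(\varrho_2[V]-\eta)+d\le(\varrho_2[V]-\eta)_++d.$$
The last expression is nonnegative, because $\varrho_2[V]\ge\mathbb E[V|\mathcal G_1]$. It therefore bounds $(\varrho_2[Z]-\eta)_+$. Taking expectations for each $\eta$, we obtain $\varrho_2[Z]\preceq_{ic}\varrho_2[V]$, and (R3) for $\varrho_1$ yields (i). $\square$

The conditional order of [3], imposed at all thresholds, is the case $\lambda=1$, $d=0$. It is the order generated by history-dependent convex nondecreasing utilities, as the test functions $\mathbf 1_B(\cdot-\eta)_+$ with $B\in\mathcal G_1$ show. For $\mathcal G_1$-measurable costs it reduces to $Z\le V$, while $\preceq_{\mathbb G}$ reduces to $Z\preceq_{ic}V$. Thus, with two stages, distortions and coherent measures still generate the same order, but utilities generate a stronger one.

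The second level in (ii) cannot be dropped.

**Example 3.2.** Take two equally likely first-stage nodes. At the first, $Z=(0,0,6)$ and $V=(-6,0,6)$ on three equally likely outcomes. At the second, $Z=0$ and $V=3$. At the first node, $a(p)=b(p)$ for $p\le2/3$, while $a(p)\le3$ and $b(p)\ge0$ for $p\ge2/3$. In both cases $(a(p),0)\preceq_{ic}(b(p),3)$, so $\rho[Z]\le\rho[V]$ for all $\rho\in\mathfrak A(\mathbb G)$. However, $\varrho_1=\operatorname{AVaR}_{1/2}$ and $\varrho_2=\frac12(\operatorname{AVaR}_1+\operatorname{AVaR}_{1/3})$ give $\rho[Z]=4>3=\rho[V]$.

## 4. Relations to optimal stopping

Let $n$ be arbitrary. We write $\mathbb E_j=\mathbb E[\,\cdot\,|\mathcal G_j]$ and $\Delta X_j=X_j-X_{j-1}$. Fix a probability $Q$ on $\mathcal G_n$ whose density process $D_j=\mathbb E_j[dQ/dP]$ is positive and satisfies
$$|q_j-1|\le h\le\tfrac12,\qquad\text{where }q_j=D_j/D_{j-1}.\tag{6}$$

We construct nested measures that charge any given cost at least about its $Q$-expectation, while charging the benchmark little. By (5), an Average Value at Risk dominates conditioning on a chosen event. It also dominates conditioning on every other event of the same probability. To control this freedom, our measure becomes risk neutral for good as soon as a chosen event fails, like a trigger strategy in a repeated game. Leaving the chosen events then amounts to stopping.

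The events are level sets of $q_j$. Put $\alpha_j(s)=P(q_j>s\,|\,\mathcal G_{j-1})$, so that $\int_0^\infty\alpha_j(s)\,ds=1$. For a deterministic parameter $u\in(0,1)^n$, define $s_j$ by $\int_0^{s_j}\alpha_j(s)\,ds=u_j$, and set
$$B_j=\{q_j>s_j\},\qquad p_j=\alpha_j(s_j)=P(B_j|\mathcal G_{j-1})>0,\qquad r_j=\mathbf 1_{B_j}/p_j.$$
These objects depend on $u$ only through $u_j$. We use versions that are jointly measurable in $(u,\omega)$. The substitution $du_j=\alpha_j(s)\,ds$ gives
$$\int_0^1r_j\,du_j=q_j,\qquad\int_0^1\frac{du_j}{p_j}\le1+h,\qquad r_j=1\ \text{ for }u_j<1-h.\tag{7}$$

Let $Q^u$ be the probability with density $r_1\cdots r_n$. We denote its expectation by $\mathbb E^u$ and its conditional expectations by $\mathbb E^u_k[X]=\mathbb E_k[r_{k+1}\cdots r_nX]$. By (7), $\int Q^u\,du=Q$.

Put $\Lambda_0=\Omega$ and $\Lambda_j=B_1\cap\dots\cap B_j$, so that $Q^u(\Lambda_j)=1$. Define $\rho^u\in\mathfrak A(\mathbb G)$ by using, at step $j$, the level $p_j$ on $\Lambda_{j-1}$ and the level $1$ elsewhere.

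**Lemma 4.1.** *Let $N$ be a bounded $Q$-martingale, and put $c_j=\mathbb E_{j-1}[r_j\Delta N_j]$ and $C_k=\sum_{j\le k}c_j$. Then $N-C$ is a $Q^u$-martingale, and*
$$\int\mathbb E^u\big[\max_k|C_k|\big]\,du\le5\sqrt h\,\big(\mathbb E_Q(N_n-N_0)^2\big)^{1/2}.$$

*Proof.* The first claim follows from the definition of $c_j$. For the second, equip $(0,1)^n\times\Omega$ with the probability $\mathbb Q=r_1\cdots r_n\,du\,dP$ and the filtration $\mathcal H_j=\sigma(u_1,\dots,u_j)\otimes\mathcal G_j$. For fixed $u_j$, the variable $c_j$ is $\mathcal G_{j-1}$-measurable, and $\mathbb E_{j-1}[r_j]=1$. Hence,
$$\mathbb E_{\mathbb Q}[c_j|\mathcal H_{j-1}]=\int_0^1c_j\,du_j=\mathbb E_{j-1}[q_j\Delta N_j]=0,\qquad\mathbb E_{\mathbb Q}[c_j^2|\mathcal H_{j-1}]=\int_0^1c_j^2\,du_j.$$
In particular, $C$ is a $\mathbb Q$-martingale.

For $u_j<1-h$, we have $c_j=\mathbb E_{j-1}[(1-q_j)\Delta N_j]$, so $c_j^2\le h^2\mathbb E_{j-1}[(\Delta N_j)^2]$. For the remaining $u_j$, we use Jensen's inequality $c_j^2\le\mathbb E_{j-1}[r_j(\Delta N_j)^2]$ together with
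$$\int_{1-h}^1r_j\,du_j=q_j-(1-h)\le2h.$$
Since $q_j\ge1/2$ and $h\le1/2$, we obtain
$$\int_0^1c_j^2\,du_j\le(h^2+2h)\,\mathbb E_{j-1}[(\Delta N_j)^2]\le5h\,\mathbb E_Q[(\Delta N_j)^2|\mathcal G_{j-1}].$$
The marginal of $\mathbb Q$ on $\Omega$ is $Q$. Thus $\mathbb E_{\mathbb Q}[C_n^2]\le5h\,\mathbb E_Q(N_n-N_0)^2$, and Doob's inequality completes the proof. $\square$

For $V\in\mathcal L_\infty(\mathcal G_n)$, put $M_j=\mathbb E_j[V]$ and $S=\max_\tau\mathbb E_Q[M_\tau]$, where $\tau$ ranges over the stopping times of $\mathbb G$.

**Theorem 4.2.** *Assume (6), and let $X,V\in\mathcal L_\infty(\mathcal G_n)$.*

(a) *For every $u$, we have $\rho^u[X]\ge\mathbb E^u[X]$.*

(b) *For every $k$, we have $\int\mathbb E^u\big|\mathbb E^u_k[X]-\mathbb E_Q[X|\mathcal G_k]\big|\,du\le10\sqrt h\,\|X\|$.*

(c) *For every $\varepsilon>0$, there is a measurable function $\beta\ge0$ such that $\rho^u[V]\le S+2\varepsilon+\beta(u)$ and*
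$$\int\beta(u)\,du\le10\sqrt h\,\|V\|+2\|D_n\|\sum_{j=1}^n\mathbb E(|\Delta M_j|-\varepsilon)_+.$$

*Proof.* Write $\rho^u_j$ for the composition of the steps $j+1,\dots,n$ of $\rho^u$.

(a) By (5), $\rho^u_{j-1}[X]\ge\mathbb E_{j-1}\big[r_j\rho^u_j[X]\big]$ on $\Lambda_{j-1}$. Since $r_j$ vanishes outside $B_j$, backward induction gives $\rho^u_j[X]\ge\mathbb E^u_j[X]$ on $\Lambda_j$.

(b) Apply Lemma 4.1 to $N_j=\mathbb E_Q[X|\mathcal G_j]$, and observe that $\mathbb E^u_k[X]-N_k=\mathbb E^u_k[C_n-C_k]$.

(c) Put
$$Y_j=\rho^u_j[V],\quad\hat Y_j=\max(Y_j,M_j+2\varepsilon),\quad e_j=(|\Delta M_j|-\varepsilon)_+,\quad g_j=\mathbb E_{j-1}[e_j]/p_j.$$
Outside $\Lambda_j$, all later levels equal one, so $Y_j=M_j$ there. Choosing $\eta=M_{j-1}+\varepsilon$ in (4), we get on $\Lambda_{j-1}$
$$Y_{j-1}\le\mathbb E_{j-1}[r_j\max(Y_j,\eta)]+p_j^{-1}\,\mathbb E_{j-1}\big[\mathbf 1_{B_j^c}(M_j-\eta)_+\big].$$
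We have $\eta\le M_j+2\varepsilon+e_j$ and $(M_j-\eta)_+\le e_j$. Consequently,
$$Y_{j-1}\le\mathbb E^u_{j-1}[\hat Y_j]+g_j\qquad Q^u\text{-a.s.}\tag{8}$$
Let $\tau=\min\{j\ge0:Y_j\le M_j+2\varepsilon\}$. Then $\tau\le n$, because $Y_n=M_n$. Moreover, $\hat Y_j=Y_j$ for $j<\tau$, and $\hat Y_\tau=M_\tau+2\varepsilon$. Summing (8) up to $\tau$ yields
$$\rho^u[V]\le\mathbb E^u[M_\tau]+2\varepsilon+\sum_j\mathbb E^u[g_j].\tag{9}$$

The time $\tau$ depends on the whole vector $u$, so we cannot simply average over $u$. We remove this dependence with the martingale bound from the dual approach to optimal stopping [9, 15]. Let $U$ be the Snell envelope of $M$ under $Q$, and put
$$N_j=\sum_{i\le j}\big(U_i-\mathbb E_Q[U_i|\mathcal G_{i-1}]\big).$$
Then $M_j\le U_j\le S+N_j$. With $C$ as in Lemma 4.1, it follows that $\mathbb E^u[M_\tau]\le S+\mathbb E^u[C_\tau]$. In view of (9), we may take
$$\beta(u)=\mathbb E^u\big[\max_k|C_k|\big]+\sum_j\mathbb E^u[g_j].$$

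The process $L_j=\|V\|-U_j$ is a $Q$-submartingale with values in $[0,2\|V\|]$. Hence,
$$\mathbb E_Q(\Delta N_j)^2=\mathbb E_Q\big[L_j^2-(\mathbb E_Q[L_j|\mathcal G_{j-1}])^2\big]\le\mathbb E_Q[L_j^2-L_{j-1}^2],$$
and so $\mathbb E_Q[N_n^2]\le4\|V\|^2$. By Lemma 4.1, the first term of $\beta$ has integral at most $10\sqrt h\,\|V\|$. Finally, (7) gives
$$\int\mathbb E^u[g_j]\,du=\int\mathbb E[r_1\cdots r_{j-1}\,p_j^{-1}e_j]\,du\le(1+h)\,\mathbb E[D_{j-1}e_j]\le2\|D_n\|\,\mathbb E[e_j].\qquad\square$$

## 5. The order under continuous observation

From now on, we make the following assumption.

- **(A1)** The filtration $(\mathcal F_t)_{t\in[0,T]}$ is right-continuous and complete, $\mathcal F_0$ is trivial, and every martingale has a continuous version.

A partition $\pi=\{0=t_0<\dots<t_n=T\}$, with mesh $|\pi|$, determines the filtration $\mathcal G_j=\mathcal F_{t_j}$. We write $\mathfrak R(\pi)$ and $\mathfrak A(\pi)$ for the corresponding classes. The relation $Z\preceq_*V$ means that $\rho[Z]\le\rho[V]$ for all $\pi$ and all $\rho\in\mathfrak R(\pi)$.

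Fix $V\in\mathcal L_\infty(\mathcal F_T)$ and put $M_t=\mathbb E[V|\mathcal F_t]$. Let $\mathcal A$ be the set of *randomized stopping times*, that is, of adapted right-continuous nondecreasing processes with $A_{0-}=0$ and $A_T=1$. Let $\mathcal Q$ be the set of probabilities whose densities are bounded and bounded away from zero. For $A\in\mathcal A$ and $Q\in\mathcal Q$, define
$$V^A=\int_{[0,T]}M_t\,dA_t,\qquad S_Q=\sup_\tau\mathbb E_Q[M_\tau],\qquad\operatorname{gap}(Z,V)=\sup_{Q\in\mathcal Q}\big(\mathbb E_Q[Z]-S_Q\big),$$
where $\tau$ ranges over all stopping times with values in $[0,T]$.

**Lemma 5.1.** *We have $\rho[V^A]\le\rho[V]$ for all $A\in\mathcal A$, all $\pi$, and all $\rho\in\mathfrak R(\pi)$.*

*Proof.* Put $Y_n=V$ and $Y_{j-1}=\varrho_j[Y_j]$, so that $Y_j\ge M_{t_j}$. Let
$$X_j=\int_{[0,t_j]}M_t\,dA_t+(1-A_{t_j})Y_j.$$
Then $X_n=V^A$ and $X_0\le Y_0=\rho[V]$. It suffices to show that $\varrho_j[X_j]\le X_{j-1}$.

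Write $s=t_{j-1}$ and $c=1-A_s$. The martingale $\mathbb E[Y_j|\mathcal F_t]$ is at least $M_t$ for $t\le t_j$, and it equals $Y_j$ afterwards. Hence,
$$X_j\le\int_{[0,s]}M_t\,dA_t+H,\qquad H=\int_{(s,T]}\mathbb E[Y_j|\mathcal F_t]\,dA_t.$$
Fix $\eta$ and put $\zeta=(cY_j-\eta)_+$. On $\{c>0\}$, two applications of Jensen's inequality give
$$(H-\eta)_+\le c^{-1}\int_{(s,T]}\mathbb E[\zeta|\mathcal F_t]\,dA_t.$$
By the optional projection theorem, the $\mathcal F_s$-conditional expectation of the right-hand side is $\mathbb E[\zeta|\mathcal F_s]$. On $\{c=0\}$, we have $H=cY_j=0$. Thus $H\preceq_{ic}cY_j\,|\,\mathcal F_s$, and (R1) and (R3) imply
$$\varrho_j[X_j]\le\int_{[0,s]}M_t\,dA_t+cY_{j-1}=X_{j-1}.\qquad\square$$

The next lemma rests on the compactness of randomized stopping times, due to Baxter and Chacon [1]. We include the short argument needed here.

**Lemma 5.2.** *For bounded $Z$, we have $\operatorname{gap}(Z,V)=\min_{A\in\mathcal A}\operatorname{ess\,sup}(Z-V^A)$.*

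*Proof.* The set $\mathcal C=\{V^A:A\in\mathcal A\}$ is convex and bounded in $\mathcal L_2$. To see that it is closed, let $V^{A^k}\to X$ in $\mathcal L_2$. By weak compactness and Mazur's lemma, we may replace the $A^k$ by forward convex combinations that converge $dt\otimes dP$-a.e. Then $A^k_t$ converges a.s. for all $t$ in a countable dense subset of $(0,T)$.

The right-continuous regularization of the limit, with $A_T=1$, is an element $A\in\mathcal A$. Almost surely, the measures $dA^k$ converge weakly to $dA$ on $[0,T]$. Since $M$ is continuous, $X=V^A$. Hence, $\mathcal C$ is weakly compact.

We have $V^A=\int_0^1M_{\tau_v}\,dv$, where $\tau_v=\inf\{t:A_t\ge v\}$, and every $M_\tau$ belongs to $\mathcal C$. Therefore $S_Q=\max_{X\in\mathcal C}\mathbb E_Q[X]$. The minimax theorem gives
$$\operatorname{gap}(Z,V)=\sup_{Q\in\mathcal Q}\min_{X\in\mathcal C}\mathbb E_Q[Z-X]=\min_{X\in\mathcal C}\operatorname{ess\,sup}(Z-X).\qquad\square$$

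**Lemma 5.3.** *Let $Q\in\mathcal Q$, $\delta>0$, $t^*\in[0,T]$, and $X_1,\dots,X_m\in\mathcal L_\infty(\mathcal F_T)$. For every sufficiently fine partition $\pi$ containing $t^*$, there exist $\rho\in\mathfrak A(\pi)$ and a probability $R\ll P$ such that $\rho\ge\mathbb E_R$ on $\mathcal L_\infty(\mathcal F_T)$, $\rho[V]\le S_Q+\delta$, and*
$$\mathbb E_R\big|\mathbb E_R[X_i|\mathcal F_t]-\mathbb E_Q[X_i|\mathcal F_t]\big|\le\delta\qquad\text{for }i\le m,\ t\in\{0,t^*\}.$$

*Proof.* Put $\varepsilon=\delta/4$, and choose $h\in(0,1/2]$ with
$$10\sqrt h\,\Big(\|V\|+2\sum_i\|X_i\|\Big)<\delta/4.$$
Let $D$ be the density process of $Q$. Let $\theta$ be the first time $t$ at which $|D_t/D_{t_{j-1}}-1|\ge h$, where $j$ is determined by $t_{j-1}<t\le t_j$. If there is no such time, put $\theta=T$. By the continuity of $D$, the probability $\tilde Q$ with density $D_\theta$ satisfies (6) along $\pi$. We apply Theorem 4.2 to $\tilde Q$ and let $|\pi|\to0$.

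The paths of $D$ are uniformly continuous and lie between two positive constants. Hence $P(\theta<T)\to0$, and $D_\theta\to D_T$ in $\mathcal L_1$. It follows that the value $S$ in Theorem 4.2 is at most $S_Q+o(1)$. By the Bayes formula, it also follows that, for $t\in\{0,t^*\}$,
$$\int\mathbb E^u\big|\mathbb E_{\tilde Q}[X_i|\mathcal F_t]-\mathbb E_Q[X_i|\mathcal F_t]\big|\,du=\mathbb E_{\tilde Q}\big|\mathbb E_{\tilde Q}[X_i|\mathcal F_t]-\mathbb E_Q[X_i|\mathcal F_t]\big|\to0.$$

Next, $(x-\varepsilon)_+\le x^3/\varepsilon^2$ for $x\ge0$. For the increments of $M$ along $\pi$, this gives
$$\sum_j\mathbb E(|\Delta M_j|-\varepsilon)_+\le\varepsilon^{-2}\,\big\|\max_j|\Delta M_j|\big\|_{\mathcal L_2}\,\Big\|\sum_j(\Delta M_j)^2\Big\|_{\mathcal L_2}\to0.$$
Indeed, the first norm tends to zero because $M$ is continuous and bounded. The second is bounded uniformly in $\pi$ by Burkholder's inequality.

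By parts (b) and (c) of Theorem 4.2, the nonnegative function
$$u\mapsto\beta(u)+\sum_{i\le m}\ \sum_{t\in\{0,t^*\}}\mathbb E^u\big|\mathbb E^u[X_i|\mathcal F_t]-\mathbb E_Q[X_i|\mathcal F_t]\big|$$
therefore has integral less than $\delta/4$ for all sufficiently fine $\pi$. Choose $u$ at which it is less than $\delta/4$. Then $\rho=\rho^u$ and $R=Q^u$ have the required properties. $\square$

We can now prove the main result.

**Theorem 5.4.** *Assume (A1), and let $Z,V\in\mathcal L_\infty(\mathcal F_T)$. Then*
$$\sup_\pi\ \sup_{\rho\in\mathfrak R(\pi)}\big(\rho[Z]-\rho[V]\big)=\lim_{|\pi|\to0}\ \sup_{\rho\in\mathfrak A(\pi)}\big(\rho[Z]-\rho[V]\big)=\min_{A\in\mathcal A}\operatorname{ess\,sup}(Z-V^A).\tag{10}$$
*In particular, the following are equivalent.*

(i) $Z\preceq_*V$.

(ii) *For some sequence of partitions with $|\pi_k|\to0$, we have $\rho[Z]\le\rho[V]$ for all $k$ and all $\rho\in\mathfrak A(\pi_k)$.*

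(iii) *$\mathbb E_Q[Z]\le\sup_\tau\mathbb E_Q[M_\tau]$ for all $Q\in\mathcal Q$.*

(iv) *$Z\le\int_{[0,T]}M_t\,dA_t$ a.s. for some $A\in\mathcal A$.*

*Proof.* By Lemma 5.2, the last expression in (10) equals $\operatorname{gap}(Z,V)$, and $Z\le V^A+\operatorname{gap}(Z,V)$ for some $A$. Lemma 5.1 then gives $\rho[Z]-\rho[V]\le\operatorname{gap}(Z,V)$ for every nested measure.

Conversely, fix $Q\in\mathcal Q$ and $\delta>0$, and apply Lemma 5.3 with $t^*=0$ and $X_1=Z$. For every sufficiently fine $\pi$, we obtain $\rho\in\mathfrak A(\pi)$ with
$$\rho[Z]-\rho[V]\ge\mathbb E_Q[Z]-S_Q-2\delta.$$
This proves (10). Each of (i)–(iv) is then equivalent to $\operatorname{gap}(Z,V)\le0$. $\square$

Continuity cannot be omitted from (A1). Suppose that the only information is a fair coin revealed at time $T/2$, and let $V=\pm1$ and $Z=-V$. Every nested measure is indifferent between $Z$ and $V$. Yet each $V^A$ equals $\lambda V$ for some $\lambda\in[0,1]$, so (iv) fails.

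Integration by parts gives
$$V^A=\mathbb E[V]+\int_0^T(1-A_{t-})\,dM_t.\tag{11}$$
Thus, a cost with the same mean as $V$ satisfies $Z\preceq_*V$ exactly when it arises from a nonincreasing exposure to $M$ with values in $[0,1]$. This is very restrictive for contracts written on a terminal state.

**Corollary 5.5.** *Let the filtration be generated by a one-dimensional Brownian motion $W$. Let $V=v(W_T)$ and $Z=f(W_T)$ be bounded and have equal means, with $v$ nondecreasing and nonconstant. Then $Z\preceq_*V$ if and only if $Z=\lambda V+(1-\lambda)\mathbb E[V]$ for a constant $\lambda\in[0,1]$.*

*Proof.* For sufficiency, let $A$ put mass $1-\lambda$ at $0$ and mass $\lambda$ at $T$.

Conversely, Theorem 5.4 and the equality of means give $Z=V^A$. Put $\bar v(t,x)=\mathbb E[v(x+W_{T-t})]$, and define $\bar f$ in the same way. Both functions are smooth for $t<T$, and $\bar v_x>0$. Let $g=\bar f_x/\bar v_x$. Comparing Itô integrands in (11) and using left continuity, we find $g(t,W_t)=1-A_{t-}$ on $(0,T)$.

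This process is monotone, so its quadratic variation vanishes, and $g_x\equiv0$. Hence $\bar f_x=g(t)\bar v_x$. Both $\bar f_x$ and $\bar v_x$ solve the backward heat equation, which forces $g'=0$. So $g$ is a constant $\lambda\in[0,1]$, and (11) gives the claim. $\square$

For example, fairly priced stop-loss insurance, $Z=\min(V,c)+\mathbb E(V-c)_+$, always satisfies $Z\preceq_{ic}V$. If $v$ is strictly increasing and $0<P(V>c)<1$, then on every sufficiently fine grid some nested Average Value at Risk strictly prefers to remain uninsured.

## 6. Relations between order-constrained problems and nested-risk problems

We keep two decision stages. The decision $x$ is taken at time $0$, and the recourse $y$ at a fixed time $t^*$, with the information $\mathcal F_{t^*}$. Let
$$\Gamma(\omega)=\{(x,y):x\in\mathcal X_1,\ y\in\mathcal X_2(x,\xi_1(\omega))\}.$$
The set $\Pi$ of policies consists of the $\mathcal F_{t^*}$-measurable selections of $\Gamma$ whose $x$-component is deterministic. We add the following assumption.

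- **(A2)** The sets $\Gamma(\omega)$ are closed convex subsets of a fixed compact convex set $K$ in a Euclidean space, and $\Pi\ne\emptyset$. The total cost $G:K\times\Omega\to\mathbb R$ is bounded and $\mathcal F_T$-measurable in $\omega$. It is convex and Lipschitz in $z$, with a constant independent of $\omega$.

The next result is a minimax theorem over $\mathfrak A(\pi)$, although this class need not be convex.

**Theorem 6.1.** *Assume (A1) and (A2), and let $V\in\mathcal L_\infty(\mathcal F_T)$. Along partitions containing $t^*$,*
$$\lim_{|\pi|\to0}\ \sup_{\rho\in\mathfrak A(\pi)}\ \inf_{z\in\Pi}\big(\rho[G(z)]-\rho[V]\big)=\min_{z\in\Pi}\operatorname{gap}(G(z),V).$$

*Proof.* By Theorem 5.4, the supremum on the left is at most the right-hand side, for every $\pi$.

For the reverse inequality, note that $\Pi$ is convex and weakly compact in $\mathcal L_2$. The function $z\mapsto\mathbb E_Q[G(z)]$ is convex and norm continuous, hence weakly lower semicontinuous. The function $Q\mapsto S_Q$ is convex. By the minimax theorem,
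$$\min_{z\in\Pi}\operatorname{gap}(G(z),V)=\sup_{Q\in\mathcal Q}(\mu_Q-S_Q),\qquad\mu_Q=\min_{z\in\Pi}\mathbb E_Q[G(z)].\tag{12}$$

Fix $Q\in\mathcal Q$ and $\delta>0$. We reduce the set of policies to finitely many random variables. Cover the projection of $K$ on the $x$-space by finitely many closed balls of radius $\gamma$. Let $\Pi_l$ be the set of $\mathcal F_{t^*}$-measurable selections of $\Gamma$ whose $x$-component, now allowed to be random, lies in the $l$-th ball. We discard the empty sets among them. For small $\gamma$,
$$\min_l\ \inf_{z\in\Pi_l}\mathbb E_Q[G(z)]\ge\mu_Q-\delta.\tag{13}$$
Otherwise, selections violating (13) for $\gamma\to0$ would have a weak cluster point with deterministic $x$-component. That point would belong to $\Pi$ and have value at most $\mu_Q-\delta$, which is impossible.

Fix such a $\gamma$, and put $\psi_l=\operatorname{ess\,inf}_{z\in\Pi_l}\mathbb E_Q[G(z)|\mathcal F_{t^*}]$. Elements of $\Pi_l$ can be pasted along sets of $\mathcal F_{t^*}$, so this family of conditional expectations is directed downward. Hence $\mathbb E_Q[\psi_l]\ge\mu_Q-\delta$ by (13).

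Choose points $z^1,\dots,z^m\in K$ such that, for every $z\in K$, the cost $G(z,\cdot)$ is uniformly within $\delta$ of $G_i=G(z^i,\cdot)$ for the nearest point $z^i$. Apply Lemma 5.3 to all $G_i$ and $\psi_l$, with tolerance $\delta/m$. For sufficiently fine $\pi$, it provides $\rho$ and $R$.

Let $z\in\Pi$. Then $z\in\Pi_l$ for some $l$, and the index of the point $z^i$ nearest to $z(\omega)$ can be chosen $\mathcal F_{t^*}$-measurable. Therefore, $R$-a.s.,
$$\mathbb E_R[G(z)|\mathcal F_{t^*}]\ge\psi_l-2\delta-\sum_{i\le m}\big|\mathbb E_R[G_i|\mathcal F_{t^*}]-\mathbb E_Q[G_i|\mathcal F_{t^*}]\big|.$$
Taking expectations under $R$, we obtain
$$\rho[G(z)]\ge\mathbb E_R[G(z)]\ge\mathbb E_R[\psi_l]-3\delta\ge\mu_Q-5\delta.$$
This holds for all $z\in\Pi$ with the same $\rho$, and $\rho[V]\le S_Q+\delta$. The claim follows from (12). $\square$

**Corollary 6.2.** *Assume (A1) and (A2). For $\hat z\in\Pi$, the following are equivalent.*

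(a) *There are no $z\in\Pi$ and $\delta>0$ with $G(z)+\delta\preceq_*G(\hat z)$.*

(b) *For every $\varepsilon>0$ and every sufficiently fine $\pi$ containing $t^*$, some $\rho\in\mathfrak A(\pi)$ satisfies $\rho[G(\hat z)]\le\inf_{z\in\Pi}\rho[G(z)]+\varepsilon$.*

*Every optimal solution of problem (1), with the order $\preceq_*$ or with the order $\preceq_{ic}$, has these properties.*

*Proof.* By Theorem 5.4, condition (a) means that $\min_z\operatorname{gap}(G(z),G(\hat z))\ge0$. By Theorem 6.1 with the benchmark $G(\hat z)$, this is equivalent to (b).

The relation $\preceq_*$ implies $\preceq_{ic}$, as the partition $\{0,T\}$ shows. If a solution $\hat z$ of (1) violated (a), then the dominating policy $z$ would be feasible and would have a smaller expected cost. $\square$

With two observation stages, the conclusion can fail even for the order $\preceq_{\mathbb G}$ generated by model (2).

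**Example 6.3.** Let $\Omega$ consist of four equally likely points, and let $\mathcal G_1$ be generated by $\{1,2\}$ and $\{3,4\}$. A measure $\rho\in\mathfrak R(\mathbb G)$ applies $w\max+(1-w)\min$ at each node. We denote the weight at the root by $w_0$ and the weights at the two first-stage nodes by $w_1$ and $w_2$. All three lie in $[\frac12,1]$.

Take $V=(0,1,0,1)$. The cost is the decision vector $x\in[-2,2]^4$ itself, subject to
$$3x_1+3x_2+x_3+2x_4\ge5.\tag{14}$$
If $x\preceq_{\mathbb G}V$, then the weights $(\frac12,\frac12,\frac12)$, $(1,\frac12,\frac12)$, and $(1,1,1)$ give
$$x_1+x_2+x_3+x_4\le2,\qquad2x_1+2x_2\le2,\qquad x_4\le1.$$
The sum of these inequalities is the reverse of (14), so all three are equalities. Hence, $x=V$ solves (1) for $\preceq_{\mathbb G}$. It also solves (1) for the stronger conditional order.

Suppose that $x=V$ minimizes some $\rho\in\mathfrak R(\mathbb G)$ over the decision set. The subgradients of $\rho$ are probability vectors, so $Q=(3,3,1,2)/9$ must be a subgradient at $V$. Thus $\rho\ge\mathbb E_Q$ and $\rho[V]=5/9$. Testing at $(1,1,0,0)$ gives $w_0\ge2/3$, and testing at $(w_2,w_2,0,1)$ gives $w_2\ge2/3$. But then
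$$\rho[V]\ge\tfrac23w_0+\tfrac12(1-w_0)\ge\tfrac{11}{18}>\tfrac59,$$
a contradiction. Since the set of weights is compact, $\rho[V]-\min_x\rho[x]$ is bounded away from zero on $\mathfrak R(\mathbb G)$.

The mismatch observed in [3] therefore persists at two stages even when the order is generated by the nested measures themselves. Under (A1) and (A2), it becomes arbitrarily small once risk is reassessed often enough. We have not obtained an explicit description of the order for a fixed number $n\ge3$ of stages, or of its limit in filtrations with jumps.

## References

[1] J. R. Baxter, R. V. Chacon. Compactness of stopping times. *Z. Wahrsch. Verw. Gebiete* **40** (1977), 169–181.

[2] M. Beiglböck, S. M. Pesenti, M. Sylvestre. Adapted law invariance and time-consistent dynamic risk measures. arXiv:2607.04392, 2026.

[3] D. Dentcheva. Relations between risk-averse models in extended two-stage stochastic optimization. *Serdica Math. J.* **49** (2023).

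[4] D. Dentcheva, A. Ruszczyński. Duality between coherent risk measures and stochastic dominance constraints in risk-averse optimization. *Pac. J. Optim.* **4** (2008), 433–446.

[5] D. Dentcheva, A. Ruszczyński. Stochastic dynamic optimization with discounted stochastic dominance constraints. *SIAM J. Control Optim.* **47** (2008), 2540–2556.

[6] D. Dentcheva, M. Ye, Y. Yi. Risk-averse sequential decision problems with time-consistent stochastic dominance constraints. *61st IEEE Conference on Decision and Control*, 2022, 3605–3610.

[7] J. Fan, A. Ruszczyński. Process-based risk measures and risk-averse control of discrete-time systems. arXiv:1411.2675, 2014.

[8] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953), 42–47.

[9] M. B. Haugh, L. Kogan. Pricing American options: a duality approach. *Oper. Res.* **52** (2004), 258–270.

[10] S. Kusuoka. On law invariant coherent risk measures. *Adv. Math. Econ.* **3** (2001), 83–95.

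[11] S. Ly, N. Privault. Stochastic ordering by g-expectations. arXiv:2005.12580, 2020.

[12] D. Madan, M. Pistorius, M. Stadje. On dynamic spectral risk measures, a limit theorem and optimal portfolio allocation. arXiv:1301.3531, 2013.

[13] W. Ogryczak, A. Ruszczyński. Dual stochastic dominance and related mean-risk models. *SIAM J. Optim.* **13** (2002), 60–78.

[14] G. Ch. Pflug, A. Pichler. Time-consistent decisions and temporal decomposition of coherent risk functionals. *Math. Oper. Res.* **41** (2016), 682–699.

[15] L. C. G. Rogers. Monte Carlo valuation of American options. *Math. Finance* **12** (2002), 271–286.

[16] A. Ruszczyński, A. Shapiro. Conditional risk mappings. *Math. Oper. Res.* **31** (2006), 544–561.

[17] A. Shapiro, D. Dentcheva, A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory*, 3rd ed. Philadelphia, SIAM, 2021.

[18] A. Shapiro, Y. Li. Statistical robustness and time consistency in risk averse optimization. arXiv:2611.23640, 2026.

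[19] M. Stadje. Extending dynamic convex risk measures from discrete time to continuous time: a convergence approach. *Insurance Math. Econom.* **47** (2010), 391–404.
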